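# Removing the Impact of the Sampling Period in Adaptive Dynamic Programming for Nonlinear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive dynamic programming (ADP) for continuous-time stochastic systems applies feedback continuously, but learns from states sampled with a period $h$. Existing guarantees for nonlinear systems contain an error that disappears only as $h\to0$. We determine how much of this error is unavoidable. We consider unknown, uniformly elliptic nonlinear systems on the $n$-dimensional torus, $n\ge3$, with $s$-smooth drift and control-dependent noise. With $N$ samples collected over a time $T=Nh$, the minimax excess cost is of order $T^{-2s/(2s+n)}+N^{-2s/(2s+n+2)}$. This holds for every $h>0$, with constants independent of $h$. The rate is attained by a feedback that uses the noise to imprint a fine pattern on the state distribution, followed by a least-squares fit that needs neither the times nor the order of the samples. No choice of adaptive sampling times, resets or bounded feedback laws improves the rate. At a fixed period $h\le 1$, every method that holds its input between samples is polynomially worse.

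## 1. Introduction

In motor control, finance and robotics, the input of a system often changes the noise as well as the drift. ADP learns optimal controllers for such systems without a known model (Jiang and Jiang, 2011; Bian et al., 2016). Its equations contain integrals along the trajectory, whereas the recorded data are discrete samples.

Cao et al. (2024) studied this mismatch for the stochastic linear quadratic regulator (LQR). In their setting, the feedback acts continuously and the state is recorded with period $h$. They viewed policy iteration (PI) as an inexact Newton method and bounded the error left by the Euler–Maruyama rule by $O(h)$. They named nonlinear stochastic systems as a remaining challenge. Their analysis also leaves a more basic question open: is the loss caused by the quadrature rule, or by slow sampling itself?

Later work gives discretization errors of higher order (Zhu et al., 2025) and finite-sample bounds for policy evaluation (Mou, 2025). There are also end-to-end guarantees for PI when the noise does not depend on the input (Yao et al., 2026; Yao and Zhu, 2026). These bounds retain a bias that is a power of $h$. Slow sampling can even make different dynamics indistinguishable when inputs are held constant (Zhu et al., 2025). In statistics, Gobet et al. (2004) proved that the minimax squared error for the $s$-smooth drift of a passively observed scalar diffusion is of order $N^{-2s/(2s+5)}$ at a fixed period. Nickl (2024) obtained consistency for a multidimensional reversible model.

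We show that continuous feedback and control-dependent noise together change this picture. The minimax excess cost is of order

$$
T^{-\frac{2s}{2s+n}}+N^{-\frac{2s}{2s+n+2}}. \tag{1}
$$

The first term accounts for the running time, and the second for the number of samples. There is no third term for the period. Our contributions are the following.

- We construct a learner that attains (1) for every $h>0$ on one trajectory. It replaces the stochastic integrals by averages of single samples, which have no quadrature bias.
- We prove a matching lower bound. It allows adaptive sampling times, resets, and feedback laws with arbitrarily fine spatial structure.
- We prove that sample-and-hold exploration at a fixed period $h\le1$ incurs excess cost at least of order $N^{-2s/(2s+n+4)}$. Feedback between samples therefore improves the exponent.

Several ingredients have earlier sources. Stationary moment equations for generators are due to Hansen and Scheinkman (1995), and Lorch et al. (2024) use them with interventions. Hooker et al. (2015) design feedback to increase Fisher information in parametric diffusions. Measuring motion through an imprinted pattern is the idea of magnetic resonance tagging (Axel and Dougherty, 1989). Our two-scale expansion comes from homogenization (Bensoussan et al., 1978). Our lower bound starts from the conditional-score formula used by Barnes et al. (2020).

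Section 2 sets up the problem. Section 3 bounds the error of the estimated coefficients, and Section 4 converts it into a bound on the cost. Section 5 proves the lower bounds, and Section 6 concludes.

**Notations:** $\mathbb T=\mathbb R^n/\mathbb Z^n$, and $U$ is the closed unit ball of $\mathbb R^m$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for $L^p(\mathbb T)$ norms, and $A:B=\mathrm{Tr}(A^\top B)$. Functions in $C^s$ have $\lceil s\rceil-1$ derivatives, the last of which are Hölder with exponent $s-\lceil s\rceil+1$. The constants $c,C>0$ may change from line to line. They depend only on $n,m$ and the quantities $s,\kappa,M,\rho,q,R$ introduced below.

## 2. Problem Formulation

Let $n\ge3$, and consider the system

$$
dx=b(x,u)\,dt+\big(2a(x,u)\big)^{1/2}dw,\qquad x\in\mathbb T,\quad u\in U. \tag{2}
$$

Here $b$ is affine in $u$, and the symmetric matrix $a$ is a polynomial of degree at most two in $u$. This covers $dx=(f(x)+g(x)u)\,dt+\sum_i(F_i(x)+G_i(x)u)\,dw_i$. The whole pair $\theta=(a,b)$ is unknown. Its generator is $L^u_\theta=a(x,u):\nabla^2+b(x,u)\cdot\nabla$.

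A controller is a continuous map $K:\mathbb T\to U$. With $u=K(x)$ and $x(0)$ uniform, its cost is

$$
J_\theta(K)=\mathbb E\int_0^\infty e^{-\rho t}\big(q(x)+u^\top Ru\big)\,dt .
$$

The discount $\rho>0$, the matrix $R\succ0$ and the smooth nonconstant function $q$ are known. The value function $V_\theta$ solves the Hamilton–Jacobi–Bellman (HJB) equation

$$
\min_{u\in U}A_\theta(x,u)=0,\qquad A_\theta(x,u):=L_\theta^uV_\theta-\rho V_\theta+q+u^\top Ru. \tag{3}
$$

**Assumption 1 (System class).** Fix $s>2$, $M\ge2\sqrt n$ and $0<\kappa\le\min\{1/2,\lambda_{\min}(R)\}$. The class $\mathcal S$ consists of the systems with the following properties.

- **(A1)** For all $u\in U$, we have $a(\cdot,u)\succeq\kappa I$, $\|a(\cdot,u)\|_{C^{s+1}}\le M$ and $\|b(\cdot,u)\|_{C^s}\le M$.
- **(A2)** The noise depends on the control: $\max_{u\in U}|a(x,u)-a(x,0)|\ge\kappa$ for all $x$.
- **(A3)** Policy improvement is well conditioned: $\nabla_u^2A_\theta\succeq2\kappa I$.

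The extra derivative of $a$ is the convention of Gobet et al. (2004). Condition (A3) is the counterpart of $R+\Sigma_{P^*}\succ0$ in stochastic LQR. It gives a unique minimizer $K_\theta(x)$ in (3), and $A_\theta(x,u)\ge\kappa|u-K_\theta(x)|^2$. Let $\nu^K_\theta$ be the discounted occupation measure under $K$. By Itô's formula, the excess cost is

$$
\mathcal E_\theta(K):=J_\theta(K)-J_\theta(K_\theta)=\int A_\theta(x,K(x))\,\nu_\theta^K(dx). \tag{4}
$$

**Definition 1 (Learner).** A learner with budget $(N,T)$ starts from a given state and observes it at times $0=t_0<t_1<\dots<t_N\le T$. At time $t_k$, it uses its samples and a random seed to choose $t_{k+1}$ and a law $u_k(t,x)\in U$ for the next interval. This law is piecewise continuous in $t$ and Lipschitz in $x$, with any Lipschitz constant. At the end, the learner returns a controller $\hat K$. It has *period $h$* if $t_k=kh$. It is *sample-and-hold* if every $u_k$ is constant.

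As in Cao et al. (2024), the feedback acts between samples but stores nothing about the trajectory. We study

$$
\mathcal R(N,h)=\inf_{\text{learners with period }h}\ \sup_{\theta\in\mathcal S}\ \mathbb E\,\mathcal E_\theta(\hat K).
$$

Throughout, $T\ge1$, and we put

$$
r_*=\max\big\{T^{-1/(2s+n)},\,N^{-1/(2s+n+2)}\big\},
$$

so that (1) is of order $r_*^{2s}$. We use the following known results.

**Lemma 1 (Standard estimates).**

(i) *(Krylov and Safonov, 1981.)* Consider a diffusion on $\mathbb T$ with coefficients bounded by $M$, piecewise continuous in $t$ and Lipschitz in $x$, and with $a\succeq\kappa I$. If $0<\tau\le1$, $t'\ge t+\tau$ and $\mathrm{dist}(x,x')\le\sqrt{n\tau}$, its transition kernels satisfy

$$
P_{t,t'}(x,\cdot)\le C\,P_{t-\tau,t'}(x',\cdot).
$$

The constant does not depend on the Lipschitz constants.

(ii) *(Evans–Krylov theory; Safonov, 1989.)* Under (A1), equation (3) has a unique solution, and $\|V_\theta\|_{C^{2+\gamma}}\le C$ for some fixed $\gamma\in(0,1)$.

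(iii) *(Friedman, 1964, Chapter 1; Gilbarg and Trudinger, 2001, Theorem 9.11.)* Under (A1), if $\|K\|_{C^\gamma}\le C$, then $\nu_\theta^K$ has density at most $C$, and $\|W\|_{H^2}\le C\|(\rho-L_\theta^K)W\|_2$ for all $W\in H^2$.

(iv) *(Aronson, 1968.)* Brownian motion on $\mathbb T$ with a Borel drift bounded by $1$ has transition density at least $c$ at times in $[1,2]$.

In (iii), the density bound follows from the Gaussian upper bound. It makes the resolvent bounded on $L^1$. The resolvent is also bounded on $L^\infty$, hence on $L^2$, and the interior estimate gives the $H^2$ bound.

We address three questions.

**Q1:** Can the samples be used without a quadrature error, however large $h$ is?

**Q2:** How does the remaining error affect the cost?

**Q3:** Can any other learner do better?

## 3. Computational Error Analysis

To answer **Q1**, let $T=Nh$ and $r=1/\lceil1/r_*\rceil$. Costs are bounded, so we may assume that $N$ and $T$ exceed a large constant. Then $r$ is small.

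Fix a finite set $U_0\subset U$ on which no nonzero polynomial of degree at most two vanishes identically. An *experiment* is a triple $e=(v,\bar u,k)$ with $v,\bar u\in U_0$ and $k\in\{-2,\dots,2\}^n\setminus\{0\}$. The learner generates a Markov signal $\xi(t)\in\{0,1\}$ that flips at rate $r^{-2}$, independently of $w$. It applies

$$
u=u^{(\xi(t))}(x/r),\qquad u^{(0)}(y)=\bar u\,\sin^2(\pi k\cdot y),\qquad u^{(1)}(y)=v. \tag{5}
$$

In mode $0$, the state accumulates where the noise is weak. This creates stripes of width of order $r$ whose contrast does not vanish with $r$. In mode $1$, the coefficients $b(\cdot,v)$ and $a(\cdot,v)$ move and blur the stripes.

The pair $z=(\xi,x)$ is a Markov process. We denote its semigroup by $P_t$. Its generator is

$$
\mathcal L\Phi(i,x)=L_\theta^{u^{(i)}(x/r)}\Phi(i,x)+r^{-2}\big(\Phi(1-i,x)-\Phi(i,x)\big).
$$

For a frozen diffusion matrix $\mathfrak a=a(x,\cdot)$, define the cell operator

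$$
\mathcal D_{\mathfrak a}\,p(i,y)=\nabla_y^2:\big(\mathfrak a(u^{(i)}(y))\,p(i,y)\big)+p(1-i,y)-p(i,y).
$$

Its adjoint generates an irreducible switching diffusion on $\{0,1\}\times\mathbb T$. By the strong maximum principle and the Fredholm alternative, its periodic kernel is spanned by a smooth positive probability density $p_{\mathfrak a}$. It is invertible on periodic functions of total integral zero. Both $p_{\mathfrak a}$ and this inverse depend smoothly on $\mathfrak a$, which ranges over a compact set of finite dimension.

**Lemma 2 (Mixing, uniformly in $r$).** For small $r$, the process $z$ has a stationary density $\mu\in[c,C]$. For every initial point, the density of $z(t)$ is at most $Ct^{-n/2}$ when $t\le1$. It differs from $\mu$ by at most $Ce^{-ct}$ when $t\ge1$.

*Proof.* Put $a_i(x,y)=a(x,u^{(i)}(y))$, and define $b_i$ in the same way. On functions $p(i,x,y)$ evaluated at $y=x/r$,

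$$
\mathcal L^*=r^{-2}\mathcal D_{a(x,\cdot)}+r^{-1}\mathcal B+\mathcal C,
$$

where

$$
\mathcal Bp=2\nabla_x\nabla_y:(a_ip)-\nabla_y\cdot(b_ip),\qquad \mathcal Cp=\nabla_x^2:(a_ip)-\nabla_x\cdot(b_ip).
$$

Let $p_0=p_{a(x,\cdot)}$. Since $\mathcal Bp_0$ is a divergence in $y$, the equation $\mathcal D_{a(x,\cdot)}p_1=-\mathcal Bp_0$ has a solution of total integral zero. Since $a\in C^3$ and $b\in C^2$, this solution is bounded in $C^2$ in $(x,y)$.

The function $p^r(i,x)=(p_0+rp_1)(i,x,x/r)$ therefore lies in $[c,C]$, and

$$
|\mathcal L^*p^r|=|\mathcal Cp_0+\mathcal Bp_1+r\mathcal Cp_1|\le Cp^r .
$$

Apply Gronwall's inequality to $\int p^rP_t\Phi$ for $\Phi\ge0$. With $\mathrm{Leb}$ denoting Lebesgue measure on $\{0,1\}\times\mathbb T$, we get

$$
c\,\mathrm{Leb}\le\mathrm{Leb}\,P_t\le C\,\mathrm{Leb},\qquad t\le2. \tag{6}
$$

Given the path of $\xi$, the state $x$ is a diffusion to which Lemma 1(i) applies. Let $P^\xi$ denote its kernels. Averaging that inequality over $x'$ gives, for $t\le1$,

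$$
P^\xi_{0,t}(x,\cdot)\le Ct^{-n/2}\int P^\xi_{-t,t}(x',\cdot)\,dx',\qquad P^\xi_{0,2}(x,\cdot)\ge c\int P^\xi_{1,2}(x',\cdot)\,dx'.
$$

Average these over a stationary signal $\xi$ conditioned on $\xi(0)=i$, keeping track of its final value. The conditioning event has probability $1/2$. Given this event, each value of $\xi(1)$ has probability at least $1/4$. Thus

$$
P_t(z,\cdot)\le Ct^{-n/2}\,\mathrm{Leb}\,P_{2t},\qquad P_2(z,\cdot)\ge c\,\mathrm{Leb}\,P_1.
$$

With (6), these give the short-time bound and Doeblin's condition. Hence $\mu$ exists, lies in $[c,C]$, and is approached exponentially fast in total variation. Finally,

$$
P_t(z,\cdot)-\mu=\big(P_{t-1}(z,\cdot)-\mu\big)P_1,
$$

and $P_1$ has bounded density. ∎

We now form the matrix equation. Divide the samples into consecutive blocks of equal size, one for each experiment, and keep the second half of each block. Partition $\mathbb T$ into cubes $Q=x_Q+r[0,1)^n$ with $x_Q\in r\mathbb Z^n$. On $Q$, write $y=(x-x_Q)/r$.

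Fix a smooth function that is positive on $(0,1)^n$ and zero elsewhere. Let $\varphi_1,\varphi_2,\dots$ be its products with the monomials. Let $\eta=(\alpha,\beta)$ range over pairs of polynomials in $y$ of degree at most $\lceil s\rceil$. Here $\alpha$ takes values in the symmetric matrices and $\beta$ in $\mathbb R^n$. We identify $\eta$ with its coefficient vector.

For each pair $(Q,v)$, define a matrix $\hat\Theta$ and a vector $\hat\Xi$. They have one row for each experiment $e=(v,\bar u,k)$ and each $l\le l_0$:

$$
\begin{aligned}
(\hat\Theta\eta)_{e,l}&=r^{-n}\,\mathrm{avg}_e\big[\xi\,(\alpha:\nabla^2\varphi_l+\beta\cdot\nabla\varphi_l)(y)\big],\\
\hat\Xi_{e,l}&=r^{-n}\,\mathrm{avg}_e\big[(2\xi-1)\,\varphi_l(y)\big].
\end{aligned} \tag{7}
$$

The average runs over all kept samples $(\xi,x)$ of experiment $e$. Samples outside $Q$ contribute zero.

Let $\Theta$ and $\Xi$ be the same expressions with the averages replaced by expectations under the stationary densities $\mu_e$. Apply $\int\mathcal L\Phi\,\mu_e=0$ to $\Phi(i,x)=i\,\varphi_l(y)$. This gives the exact identity

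$$
r^{-n}\,\mathbb E_{\mu_e}\Big[\xi\,\big(a(x,v):\nabla^2\varphi_l(y)+r\,b(x,v)\cdot\nabla\varphi_l(y)\big)\Big]=\Xi_{e,l}. \tag{8}
$$

The period does not appear in (7) or (8). The next lemma proves the rank condition for this equation.

**Lemma 3 (Persistent excitation).** There is a constant $l_0$ such that $|\Theta\eta|\ge c|\eta|$ for all small $r$ and all $\theta\in\mathcal S$, $Q$, $v$ and $\eta$.

*Proof.* Suppose the claim fails. Then there is a sequence of systems, cubes and unit vectors $\eta$ along which $r\to0$, $l_0\to\infty$ and $\Theta\eta\to0$. Pass to a subsequence on which $v$ is fixed, $a(x_Q,\cdot)\to\mathfrak a$ and $\eta\to(\alpha,\beta)\ne0$.

By Lemma 2, we may also assume that each $\mu_e(i,x_Q+ry)$ converges weak-$*$ on $\{0,1\}\times\mathbb R^n$ to a function $p^e\in[c,C]$. The rescaled stationary equation gives $\mathcal D_{\mathfrak a}p^e=0$ on $\mathbb R^n$. By elliptic regularity, $p^e$ is smooth with bounded derivatives.

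*Step 1: $p^e$ is periodic.* Write $p=p_{\mathfrak a}$ and $\mathfrak a_i=\mathfrak a(u^{(i)}(y))$. The bounded ratio $F=p^e/p$ solves

$$
p\,\mathfrak a_i:\nabla^2F+2\,\mathrm{div}(\mathfrak a_ip)\cdot\nabla F+p(1-i,y)\big(F(1-i,y)-F(i,y)\big)=0.
$$

This system has periodic coefficients and obeys the strong maximum principle. For $j\in\mathbb Z^n$, the difference $F(i,y+j)-F(i,y)$ is also a solution.

Suppose its supremum $\delta$ is positive. Then suitable lattice translates of $F$ converge to a bounded solution $F_\infty$ whose difference attains $\delta$. That difference is identically $\delta$, which contradicts the boundedness of $F_\infty$. The same argument applies to $-F$. So $F$ is periodic, and $p^e$ is a positive multiple of $p_{\mathfrak a}$.

*Step 2: the stripes are present.* By uniqueness, $p_{\mathfrak a}$ is invariant under translations orthogonal to $k$. Hence $p^e(i,y)=f_i(k\cdot y)$, where the $f_i$ are positive and periodic, and

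$$
\big(k^\top\mathfrak a_ik\,f_i\big)''+f_{1-i}-f_i=0.
$$

This equation has analytic coefficients, so the $f_i$ are analytic.

By (A2), we can choose $\bar u\in U_0$ with $D:=\mathfrak a(\bar u)-\mathfrak a(0)\ne0$. Call $k$ *good* if $k^\top Dk\ne0$. For good $k$, the function $f_1$ is nonconstant. Otherwise, the equation with $i=1$ gives $f_0=f_1$. The equation with $i=0$ then forces the periodic function $k^\top\mathfrak a_0k$ to be constant. This is impossible, since $u^{(0)}$ takes both values $0$ and $\bar u$.

*Step 3: the stripes determine $\eta$.* Every row of $\Theta\eta$ tends to zero. Integration by parts and density of polynomials give

$$
\nabla^2:\big(\alpha(y)f_1(k\cdot y)\big)-\nabla\cdot\big(\beta(y)f_1(k\cdot y)\big)=0
$$

on $(0,1)^n$. By analyticity, this holds on $\mathbb R^n$.

Let $(\alpha^\circ,\beta^\circ)\ne0$ be the homogeneous part of $(\alpha,\beta)$ of highest degree $d$. Replace $y$ by $y+\lambda j$ with $j\in\mathbb Z^n$, divide by $\lambda^d$, and let the integer $\lambda$ tend to infinity. We obtain

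$$
k^\top\alpha^\circ(j)k\;f_1''-k\cdot\beta^\circ(j)\;f_1'=0.
$$

For good $k$, multiplying by $f_1'$ and integrating over a period gives $k\cdot\beta^\circ(j)=0$. It follows that $k^\top\alpha^\circ(j)k=0$ as well.

Thus $(k^\top\alpha^\circ(j)k)(k^\top Dk)$ and $(k\cdot\beta^\circ(j))(k^\top Dk)$ vanish for all $k\in\{-2,\dots,2\}^n$. They are polynomials in $k$ of degree at most four, so they vanish identically. Since $D\ne0$, we get $\alpha^\circ(j)=0$ and $\beta^\circ(j)=0$ for all $j\in\mathbb Z^n$. This is a contradiction. ∎

Let $\hat\eta=(\hat\alpha,\hat\beta)$ minimize $|\hat\Theta\eta-\hat\Xi|$ over $|\eta|\le C_0$, where $C_0$ is a large constant. On $Q$, estimate $a(x,v)$ by $\hat\alpha(y)$ and $b(x,v)$ by $\hat\beta(y)/r$. From a countable dense subset of $\mathcal S$, choose $\hat\theta$ whose $L^2(\mathbb T\times U_0)$ distance to these estimates is within $r^s$ of the infimum. We write $\|\theta-\theta'\|$ for this distance.

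**Theorem 4 (Error of the coefficients).** For every $h>0$ and $\theta\in\mathcal S$, we have $\mathbb E\|\hat\theta-\theta\|^2\le Cr_*^{2s}$.

*Proof.* Let $F$ be bounded by $C$ and supported in $\{0,1\}\times Q$. In the stationary process, Lemma 2 gives

$$
\big|\mathrm{Cov}\big(F(z(0)),F(z(t))\big)\big|\le Cr^n\min\{1,(r^2/t)^{n/2}\}.
$$

Since $n\ge3$, the sum over $t=0,h,2h,\dots$ is at most $Cr^n(1+r^2/h)$.

The discarded half of each block lasts at least one time unit. By Lemma 2 and the Markov property, the law of the kept samples of each experiment is therefore at most $C$ times their stationary law. It follows that

$$
\mathbb E|\hat\Theta-\Theta|^2+\mathbb E|\hat\Xi-\Xi|^2\le Cr^{-n}\Big(\frac1N+\frac{r^2}{T}\Big)\le Cr^{2s+2}. \tag{9}
$$

Let $\eta^*$ consist of the Taylor polynomials at $y=0$ of $a(x_Q+ry,v)$ and $r\,b(x_Q+ry,v)$, of degrees $\lceil s\rceil$ and $\lceil s\rceil-1$. Then $|\eta^*|\le C_0$. Both remainders are $O(r^{s+1})$, so (8) gives $|\Theta\eta^*-\Xi|\le Cr^{s+1}$. By Lemma 3 and the minimality of $\hat\eta$,

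$$
\begin{aligned}
c|\hat\eta-\eta^*|&\le|\Theta(\hat\eta-\eta^*)|\le2|\hat\Theta\eta^*-\hat\Xi|+2C_0|\hat\Theta-\Theta|\\
&\le C\big(r^{s+1}+|\hat\Theta-\Theta|+|\hat\Xi-\Xi|\big).
\end{aligned}
$$

By (9), the estimates of $a$ and $b$ have pointwise mean squared errors at most $Cr^{2s+2}$ and $Cr^{2s}$. Since $\theta\in\mathcal S$, the choice of $\hat\theta$ at most doubles the $L^2$ error and adds $r^s$. ∎

**Remark 1.** The condition $n\ge3$ was used only to sum the covariances. For $n=1,2$, their exponential decay gives the same theorem with a constant that depends on $h$. In dimension one, the squared drift error at a fixed period is thus $O(N^{-2s/(2s+3)})$. The passive minimax rate in the reflected model of Gobet et al. (2004) is $N^{-2s/(2s+5)}$.

## 4. Convergence Analysis

The learner returns $\hat K=K_{\hat\theta}$, which is found from (3) without further data. To answer **Q2**, we linearize the HJB equation. This is the nonlinear form of the Newton interpretation of PI (Puterman and Brumelle, 1979; Cao et al., 2024).

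**Lemma 5 (Newton expansion).** Let $\theta,\theta'\in\mathcal S$, and put $K=K_\theta$, $W=V_{\theta'}-V_\theta$ and

$$
D=\max_{u\in U}\big(|a-a'|+|b-b'|\big),\qquad Z=D+|\nabla W|+|\nabla^2W|.
$$

Then

$$
(\rho-L_\theta^K)W=(L^K_{\theta'}-L^K_\theta)V_\theta+O(Z^2). \tag{10}
$$

Moreover, $\|Z\|_\infty\to0$ uniformly as $\|\theta-\theta'\|\to0$, and

$$
\|Z\|_2+\|W\|_{H^2}\le C\|\theta-\theta'\|,\qquad \mathcal E_\theta(K_{\theta'})\le C\|\theta-\theta'\|^2 .
$$

*Proof.* Write $A$ for $A_\theta$, and use primes for the objects of $\theta'$. By Lemma 1(ii) and (A3), both $K$ and $K'$ are bounded in $C^\gamma$. We have

$$
A'-A=(L^u_\theta-\rho)W+(L^u_{\theta'}-L^u_\theta)V_{\theta'}. \tag{11}
$$

This is a polynomial in $u$ whose Lipschitz constant on $U$ is at most $CZ$. Since $A(K)=A'(K')=0$,

$$
2\kappa|K-K'|^2\le A(K')+A'(K)=(A'-A)(K)-(A'-A)(K')\le CZ|K-K'|.
$$

Thus $A(K')$ and $A'(K)$ both lie in $[0,CZ^2]$. Setting $u=K$ in (11) gives (10).

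The maximum principle gives $\|W\|_\infty\le C\|D\|_\infty$. The choice of $U_0$ gives $\|D\|_2\le C\|\theta-\theta'\|$. Also, $D$ is uniformly Lipschitz and $W$ is bounded in $C^{2+\gamma}$. By interpolation, $\|Z\|_\infty\to0$ uniformly as $\|\theta-\theta'\|\to0$.

By (10) and Lemma 1(iii),

$$
\|Z\|_2+\|W\|_{H^2}\le C\|D\|_2+C\|Z\|_\infty\|Z\|_2.
$$

If $\|\theta-\theta'\|$ is below a small constant, the last term can be absorbed. Otherwise, the claimed bound follows from boundedness. Finally, (4) and Lemma 1(iii) give $\mathcal E_\theta(K')\le C\|Z\|_2^2$. ∎

**Theorem 6 (Convergence at every sampling period).** For every $h>0$, the learner above satisfies

$$
\sup_{\theta\in\mathcal S}\mathbb E\Big[\mathcal E_\theta(\hat K)+\|V_{\hat\theta}-V_\theta\|_{H^2}^2\Big]\le C\Big(T^{-\frac{2s}{2s+n}}+N^{-\frac{2s}{2s+n+2}}\Big).
$$

*Proof.* Apply Lemma 5 with $\theta'=\hat\theta$, and then use Theorem 4. ∎

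## 5. Lower Bound Analysis

To answer **Q3**, we consider the systems

$$
a(x,u)=\Big(1+\frac{u_1}2\Big)I,\qquad b(x,u)=u_1\,g(x), \tag{12}
$$

where $u_1$ is the first coordinate of $u$. They satisfy $\nabla_u^2A_\theta=2R$, so they belong to $\mathcal S$ whenever $\|g\|_{C^s}\le1$. In the clock $d\sigma=(2+u_1)\,dt$, whose speed lies in $[1,3]$, the state is a Brownian motion with drift bounded by $1$.

Let $V_0$ be the value function for $g=0$. For every $\delta_0>0$, there is a point $x_*$ with $|\Delta V_0(x_*)|<\delta_0$ and $\nabla V_0(x_*)\neq0$. To see this, note that the open set $\{|\Delta V_0|<\delta_0\}$ is nonempty, because $\Delta V_0$ has mean zero. If $\nabla V_0$ vanished on this set, the set would equal $\{\Delta V_0=0\}$. It would then be closed, and hence all of $\mathbb T$. So $V_0$ would be constant, and by (3) so would $q$.

Fix such a point for $\delta_0=1/|R^{-1}|$. Choose a smooth divergence-free field $\zeta^\circ$, compactly supported in $(0,1)^n$, such that $\zeta=\Delta^2\zeta^\circ$ satisfies $\zeta\cdot\nabla V_0(x_*)\not\equiv0$. For example, take the rotated gradient of a bump function in a plane containing $\nabla V_0(x_*)$.

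Fix a sufficiently small ball $\mathcal O$ around $x_*$. In this section, $r$ is a new small parameter. Place $B\ge cr^{-n}$ disjoint cubes $Q_j=x_j+r[0,1)^n$ in $\mathcal O$, and set

$$
\zeta_j(x)=\zeta\Big(\frac{x-x_j}r\Big),\qquad g_\omega=\varepsilon\sum_{j=1}^B\omega_j\zeta_j,\qquad\varepsilon=c_0r^s,\qquad\omega\in[-1,1]^B.
$$

For small $c_0$, we have $\|g_\omega\|_{C^s}\le1$. We index the resulting systems by $\omega$.

**Lemma 7 (A good controller reveals $\omega$).** Each controller $K$ determines a vector $\hat\omega\in\mathbb R^B$ such that, for all $\omega$,

$$
B^{-1}|\hat\omega-\omega|^2\le C\varepsilon^{-2}\,\mathcal E_\omega(K)+o(1).
$$

The term $o(1)$ tends to zero as $r\to0$, uniformly in $K$ and $\omega$.

*Proof.* Put $\psi=\Delta V_\omega/2+g_\omega\cdot\nabla V_\omega$, so that $L_\omega^uV_\omega=\Delta V_\omega+u_1\psi$. By Lemma 5, $V_\omega\to V_0$ in $C^2$ as $r\to0$. On $\mathcal O$, the unconstrained minimizer $-\frac\psi2R^{-1}(1,0,\dots,0)^\top$ therefore lies in $U$ and equals $K_\omega$. With $\chi=(R^{-1})_{11}$, equation (3) on $\mathcal O$ becomes

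$$
2\,g_\omega\cdot\nabla V_\omega=q-\rho V_\omega-\big(4K_{\omega,1}+K_{\omega,1}^2\big)/\chi .
$$

Define $G_K=\frac12\big[q-\rho V_0-(4K_1+K_1^2)/\chi\big]$ and $W=V_\omega-V_0$. On $\mathcal O$,

$$
|G_K-g_\omega\cdot\nabla V_0|\le C\big(|K-K_\omega|+|W|+\varepsilon|\nabla W|\big). \tag{13}
$$

By Lemma 5,

$$
(\rho-L_0^{K_0})W=K_{0,1}\,g_\omega\cdot\nabla V_0+o(\varepsilon)\quad\text{in }L^2.
$$

Since $\zeta$ has mean zero, $g_\omega/\varepsilon$ tends weakly to zero along every sequence with $r\to0$. The resolvent is compact on $L^2$ by Lemma 1(iii). Hence $\|W\|_2=o(\varepsilon)$, uniformly in $\omega$.

The time change and Lemma 1(iv) show that $\nu_\omega^K$ dominates $c$ times Lebesgue measure. By (4), $\|K-K_\omega\|_2^2\le C\mathcal E_\omega(K)$.

The functions $\zeta_j\cdot\nabla V_0$ have disjoint supports. Their squared norms are at least $cr^n$, because $\mathcal O$ is small. Let $\hat\omega$ be the coefficients of the orthogonal projection of $G_K/\varepsilon$ onto their span. The claim follows from (13) and $Br^n\ge c$. ∎

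Now consider one sampling interval $[0,h]$, with any initial state, any law $u(t,x)$ and any $\omega$. By Girsanov's theorem, the score of the full path with respect to $\omega$ is $\varepsilon S$, where

$$
S_j=\int_0^h\frac{u_1}{\sqrt{2+u_1}}\;\zeta_j(x)\cdot dw .
$$

For a set of times $I$, write $S^I$ for the integral over $I$. The supports of the $\zeta_j$ are disjoint, so $\mathbb E|S^I|^2\le C|I|$ and $\mathbb E|S^I|^4\le C|I|^2$. The next lemma shows that, under any feedback, one sample is worth at most $O(r^2)$ time units of continuous observation.

**Lemma 8 (Information in one sample).** For all $h>0$,

$$
\mathbb E\,\big|\mathbb E[S\mid x(h)]\big|^2\le C\min\{h,r^2\}.
$$

*Proof.* The bound $Ch$ follows from Jensen's inequality. For the other bound, we first treat an interval $I=[t,t+\tau]$ with $r^2\le\tau\le1$ and $[t-\tau,t+2\tau]\subset[0,h]$. Put $Y=x(t+2\tau)$. We claim that

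$$
\mathbb E\,\big|\mathbb E[S^I\mid Y]\big|^2\le Cr^2\,(r^2/\tau)^{1/8}. \tag{14}
$$

By Jensen's inequality, it suffices to prove (14) conditionally on $x(t-\tau)=x_0$.

*Step 1: occupation times.* Let $\ell_j$ be the time spent in $Q_j$ during $I$. Start the clock $\sigma$ at time $t-\tau$. During $I$, it stays in $[\tau,6\tau]$. At such a time, a driftless Brownian motion lies in $Q_j$ with probability at most $Cr^n\tau^{-n/2}$. Girsanov's theorem, Hölder's inequality and $n\ge3$ give

$$
\mathbb E\ell_j\le C\tau\,(r^n\tau^{-n/2})^{5/6}\le C\tau\,(r^2/\tau)^{5/4}. \tag{15}
$$

*Step 2: a dominating measure.* Put $\lambda=(\tau/r^2)^{1/(8n)}$ and $G=\{\mathrm{dist}(x(t+\tau),x_0)\le\lambda\sqrt\tau\}$. The coefficients are bounded, so $\mathbb P(G^c)\le Ce^{-c\lambda^2}$. Consequently,

$$
\mathbb E\big[|S^I|^2\,1_{G^c}\big]\le C\tau e^{-c\lambda^2}. \tag{16}
$$

Cover the ball defining $G$ by $C\lambda^n$ balls of radius $\sqrt\tau$, with centers $x'_i$. For every $x$ in that ball, Lemma 1(i) gives

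$$
P_{t+\tau,t+2\tau}(x,\cdot)\le\Lambda:=C\sum_iP_{t,t+2\tau}(x'_i,\cdot),\qquad\Lambda(\mathbb T)\le C\lambda^n.
$$

Let $f\in[0,1]$ be the random density of $1_GP_{t+\tau,t+2\tau}(x(t+\tau),\cdot)$ with respect to $\Lambda$, and let $\bar f=\mathbb Ef$. The law of $Y$ dominates $\bar f\Lambda$. Almost surely, $f$ vanishes $\Lambda$-almost everywhere on $\{\bar f=0\}$.

*Step 3: proof of (14).* Let $(\psi_l)$ be an orthonormal basis of $L^2$ of the law of $Y$, and put $X_l=\int\psi_lf\,d\Lambda$. Cauchy–Schwarz bounds the norm of the functional $\psi\mapsto\int\psi f\,d\Lambda$ on this space. Together with $f^2\le f$, this gives

$$
\sum_l\mathbb EX_l^2\le\mathbb E\int_{\{\bar f>0\}}\frac{f^2}{\bar f}\,d\Lambda\le\Lambda(\mathbb T). \tag{17}
$$

Write $X_l=\mathbb EX_l+\int H_l\cdot dw$. The Markov property, Itô's isometry and Cauchy–Schwarz give

$$
\big(\mathbb E[S_j^I1_G\psi_l(Y)]\big)^2=\big(\mathbb E[S_j^IX_l]\big)^2\le C\,\mathbb E\ell_j\;\mathbb E\int_I1_{Q_j}(x)\,|H_l|^2\,dt'.
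$$

Sum over the disjoint cubes, and then over $l$. By (15) and (17),

$$
\mathbb E\big|\mathbb E[S^I1_G\mid Y]\big|^2\le C\max_j\mathbb E\ell_j\,\sum_l\mathbb EX_l^2\le C\tau\,(r^2/\tau)^{9/8}.
$$

The right side of (16) obeys the same bound. This proves (14).

*Step 4: forgetting.* By Lemma 1(i), each kernel over two time units has the form $P=c\nu+(1-c)P'$. Here $\nu$ is a probability measure independent of the starting point, and $P'$ is a Markov kernel. For a centered function $\psi$ of the later state,

$$
\mathrm{Var}(P\psi)=(1-c)^2\,\mathrm{Var}(P'\psi)\le(1-c)\,\mathbb E\psi^2.
$$

The vector $\mathbb E[S^I\mid Y]$ is centered. Iterating the last inequality, and using duality and (14), we obtain

$$
\big\|\mathbb E[S^I\mid x(h)]\big\|_{L^2(\mathbb P)}\le Cr\,(r^2/\tau)^{1/16}\,e^{-c(h-t)}. \tag{18}
$$

*Step 5: summation.* Tile $(0,h)$ by the maximal dyadic intervals of length at most $1$ whose concentric triples lie in $[0,h]$. An interval of length $\tau<1$ in this tiling lies within $4\tau$ of an endpoint. So there are at most eight of each such length.

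The intervals shorter than $r^2$ have total length at most $8r^2$. They contribute at most $Cr$ to the $L^2(\mathbb P)$ norm. For the others, sum (18). The factor $(r^2/\tau)^{1/16}$ is summable over the dyadic lengths in $[r^2,1)$, and the exponential is summable over the unit intervals. The total is at most $Cr$. ∎

**Theorem 9 (Minimax rate).** Every learner with budget $(N,T)$ satisfies

$$
\sup_{\theta\in\mathcal S}\mathbb E\,\mathcal E_\theta(\hat K)\ge c\,r_*^{2s},
$$

even if it may reset the state after each sample. Consequently, for all $h>0$ and $N\ge1$ with $T=Nh\ge1$,

$$
c\Big(T^{-\frac{2s}{2s+n}}+N^{-\frac{2s}{2s+n+2}}\Big)\le\mathcal R(N,h)\le C\Big(T^{-\frac{2s}{2s+n}}+N^{-\frac{2s}{2s+n+2}}\Big).
$$

*Proof.* Take $r=\delta r_*$ for a small constant $\delta$, and let $\hat\omega$ be the vector of Lemma 7 for $\hat K$. We use the van Trees argument (Gill and Levit, 1995). Give $\omega$ the density $\Pi(\omega)=\prod_j\cos^2(\pi\omega_j/2)$, for which $\mathbb E|\nabla\log\Pi|^2=\pi^2B$.

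The Girsanov log-likelihood of the seed and the full path is quadratic in $\omega$. Its gradient is $\varepsilon\sum_kS^{(k)}$, where $S^{(k)}$ belongs to the $k$-th sampling interval. Integration by parts in $\omega$ gives

$$
B=\mathbb E\Big[(\hat\omega-\omega)\cdot\Big(\varepsilon\sum_kS^{(k)}+\nabla\log\Pi\Big)\Big].
$$

We may replace each $S^{(k)}$ by its conditional expectation given $\omega$, the seed and all the samples. By the Markov property, the samples after the end of the $k$-th interval can be dropped from this conditioning. The resulting terms are martingale differences. By Lemma 8, their sum has second moment at most

$$
C\,\mathbb E\sum_k\min\{t_{k+1}-t_k,\,r^2\}\le C\min\{T,Nr^2\}.
$$

Cauchy–Schwarz now gives

$$
B^{-1}\,\mathbb E|\hat\omega-\omega|^2\ge\Big(\pi^2+C\min\{Tr^{2s+n},\,Nr^{2s+n+2}\}\Big)^{-1}.
$$

Since $r\le r_*$, the minimum is at most $1$. So the right side is at least a constant $c_1$ that does not depend on $\delta$. Since $r_*\le1$, we can fix $\delta$ so that the $o(1)$ term in Lemma 7 is at most $c_1/2$. Then $\mathbb E\,\mathcal E_\omega(\hat K)\ge c\varepsilon^2\ge cr_*^{2s}$. The upper bound is Theorem 6. ∎

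Finally, we show that held inputs cannot attain this rate at a fixed period.

**Proposition 10 (Sample-and-hold exploration).** For $h\le1$, every sample-and-hold learner with period $h$ satisfies

$$
\sup_{\theta\in\mathcal S}\mathbb E\,\mathcal E_\theta(\hat K)\ge c\,(h/N)^{\frac{2s}{2s+n+4}}.
$$

*Proof.* Consider one interval with initial state $x_0$ and constant input $u$. Put $\sigma^2=2+u_1$ and $\beta=u_1g_\omega$. All expectations in this calculation are under $\omega=0$, where $x(t)=x_0+\sigma w(t)$. The likelihood ratio $\Gamma$ of the path is the stochastic exponential of $X=\sigma^{-2}\int_0^h\beta\cdot dx$. By Itô's isometry, $\mathbb E(\Gamma-1-X)^2\le C\varepsilon^4h^2$.

Condition on the displacement $Y=\sigma w(h)\in\mathbb R^n$, which determines the sample. The path is then a Brownian bridge with mean $\bar x_t=x_0+tY/h$ and covariance $2\tau_tI$, where $\tau_t=\sigma^2t(h-t)/(2h)$. Its drift is $Y/h-(x(t)-\bar x_t)/(h-t)$. By Gaussian integration by parts and $\mathrm{div}\,\beta=0$, the second part of this drift contributes nothing to the mean of $X$. Hence

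$$
\mathbb E[X\mid Y]=\frac{Y}{\sigma^2h}\cdot\int_0^h\big(e^{\tau_t\Delta}\beta\big)(\bar x_t)\,dt.
$$

Since $\zeta=\Delta^2\zeta^\circ$, we have $|e^{\tau\Delta}\beta|\le C\varepsilon\min\{1,r^4\tau^{-2}\}$. The integral is therefore at most $C\varepsilon r^2$ in norm. As $\varepsilon\le r^2$ and $h\le1$,

$$
\mathbb E\big(\mathbb E[\Gamma\mid Y]-1\big)^2\le C\varepsilon^2r^4/h.
$$

This bounds the Kullback–Leibler divergence of one sample under $\omega$ from its law under $0$. Take $r=\delta(h/N)^{1/(2s+n+4)}$. By the chain rule, the divergence of all the data is at most

$$
CN\varepsilon^2r^4/h\le C\delta^{2s+n+4}B.
$$

For small $\delta$, the Varshamov–Gilbert bound and Fano's inequality (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5) give $\max_\omega B^{-1}\mathbb E_\omega|\hat\omega-\omega|^2\ge c$ for every estimator. Lemma 7 completes the proof. ∎

## 6. Conclusion and Discussion

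For the systems studied here, an excess cost of $\epsilon$ requires a running time of order $\epsilon^{-(2s+n)/(2s)}$ and a number of samples of order $\epsilon^{-(2s+n+2)/(2s)}$. These two resources also suffice, whatever the period is. In particular, spreading a given number of samples further apart never worsens the minimax rate. An error floor at a fixed period is therefore a property of the algorithm and its exploration. Control-dependent noise, usually treated as an obstacle, is what lets our learner record fine structure in slowly sampled data.

The result has several limitations. We assume a compact state space and uniformly elliptic noise, so the LQR problem of Cao et al. (2024) is not a special case. The feedback must resolve distances of order $r$ and switch on times of order $r^2$, although the recorder may be arbitrarily slow. The learner estimates the generator before solving the HJB equation, and we do not bound the arithmetic cost of this step or of the projection onto $\mathcal S$. The constants in Lemma 3 come from compactness and are not explicit. We leave open the sharp rates for $n\le2$ and for noise that does not depend on the control.
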